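# Counting Is the Only Obstacle to Derandomizing Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Monte Carlo algorithm can count the defective items with a number of tests that does not depend on the number $n$ of items, while deterministic algorithms pay a factor of $\log n$. We show that this example accounts for the power of randomization on every function of the defective set. Let $R$ be the Monte Carlo complexity of such a function. We prove that $O(R^3\log n)$ deterministic tests suffice. If $R$ is bounded and no two items are interchangeable, then the function contains a counting problem on $n^{\Omega(1)}$ items, and its complexity at failure probability $\delta$ is $\Theta(\min\{\log n,\log(1/\delta)\})$. For arbitrary $R$, the deterministic complexity is polynomially equivalent to $R+\log\tau$, where $\tau$ is the size of the largest two-population counting problem that the function contains. This equivalence has no dependence on $n$.

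## 1 Introduction

In group testing, a set $X$ of $n$ items contains an unknown set $I$ of *defective* items. A *test* is a set $Q\subseteq X$. It is *positive* if it meets $I$ and *negative* otherwise. The model goes back to Dorfman's work on pooled blood samples [6]. Often one needs only some information about $I$, such as its size, whether it lies in one of several given families, or how many classes of a partition it meets.

For the size $d=|I|$, randomization has a striking effect. Deterministic and Las Vegas algorithms need $\Omega(d\log(n/d))$ tests [2], but the cost of a Monte Carlo algorithm need not depend on $n$ at all [1,5].

We ask how far this phenomenon extends. Can randomization save more than a factor of $\log n$ on a problem of bounded Monte Carlo cost? Can it give a large saving on a problem that has nothing to do with counting? We answer both questions in the negative, for every function of $I$.

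### 1.1 Previous and New Results

Improving on Cheng [5], Bshouty et al. [1] determine $d$ with $(1+o(1))d\log(d/\delta)$ tests and failure probability $\delta$. Their lower bound grows with $\log(1/\delta)$ until $\delta$ is about $1/n$, where it reaches the deterministic cost. For fixed $d$, counting therefore costs $\Theta(\min\{\log n,\log(1/\delta)\})$.

For a general function $f(I)$, let $D$ be the deterministic complexity, let $R_\delta$ be the Monte Carlo complexity, and put $R=R_{1/3}$. These algorithms are also known as OR-decision trees or, dually, AND-decision trees. For Boolean $f$, Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [4] prove $D\le R^3\,\mathrm{polylog}\,n$. The results of Chattopadhyay, Dahiya and Lovett [3] give $D=O((R+\log n)^6\log n)$. These are analogues of Nisan's cubic bound for individual queries [16]; see [12] for recent work on that model. For bounded $R$ they give a polylogarithmic upper bound, and they do not say which problems have a gap between $R$ and $D$.

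Say that $f$ *contains counting on $m$ items* if there are sets $J_1,\dots,J_m$ such that the value of $f$ tells one of these sets from a union of two. Let $m$ be the largest such number. We first prove a lower bound: if no two items are interchangeable, then
$$m+1\ge n^{1/(39\cdot4^R)}.$$
The exponential dependence on $R$ here is necessary. We then prove
$$D\le 38R^3\lceil\log(n+1)\rceil,$$
which has the optimal dependence on $n$. Together, these show that the behavior found in [1] is universal. Every such problem satisfies
$$R_\delta=\Theta\bigl(\min\{\log n,\log(1/\delta)\}\bigr)\qquad(0\le\delta\le 1/3),$$
with constants that depend only on $R$.

Our last main result removes $n$ and is polynomial in $R$. In the *two-population* form of counting, each of two populations has one defective, at positions $i\le j$, and we ask whether the number of distinct positions is one or two. Let $\tau\ge m$ be the size of the largest such problem contained in $f$. We prove
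$$\max\{R,\log_3\tau\}\le D\le O\bigl(R^5\log^6(\tau+1)\bigr).$$
Thus randomization gives a superpolynomial saving exactly when $\log\tau$ is superpolynomial in $R$. For monotone problems, and for algorithms with a constant number of stages, a polynomial bound holds with $m$ in place of $\tau$. It also follows that Las Vegas and deterministic complexities are polynomially related, with no factor of $\log n$.

We do not know whether $m$ can replace $\tau$ in a polynomial bound for all adaptive algorithms. In that generality we prove $D=2^{O(R)}\log(m+1)$. We do not claim that the polynomial exponents are optimal.

The search for bounds independent of $n$ follows the viewpoint of Hambardzumyan, Hatami and Hatami [10]. Other borrowed ideas are credited where they are used.

## 2 Definitions and Preliminary Results

### 2.1 Notations and Definitions

Let $X=[n]$. A *problem* is a non-constant function $f$ defined on all subsets of $X$, with arbitrary values. We write $I+x=I\cup\{x\}$, $I-x=I\setminus\{x\}$ and $[H,U]=\{I:H\subseteq I\subseteq U\}$. The logarithm $\log$ has base 2.

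Items $x,y$ are *twins* if $f(I+x)=f(I+y)$ for every $I$. This is an equivalence relation, and $n^*$ denotes its number of classes. Adding a twin of an item of $I$ does not change $f(I)$, so $f(I)$ depends only on the classes that $I$ meets. A test of class representatives can be simulated by testing the union of their classes. Hence $f$ has the same complexities as its restriction to $n^*$ representatives.

We use three parameters of $f$.

- A *counting system* is a sequence $J_1,\dots,J_s$ such that no value $f(J_i)$ equals a value $f(J_j\cup J_k)$ with $j\ne k$. Its largest length is $m$.
- A *paired system* is a sequence $(A_1,B_1),\dots,(A_s,B_s)$ such that no value $f(A_i\cup B_i)$ equals a value $f(A_j\cup B_k)$ with $j<k$. Its largest length is $\tau$.
- The *alternation* $a$ is the largest length of a chain $K_0\supset\dots\supset K_a$ whose consecutive values differ.

Taking $A_i=B_i=J_i$ shows that $\tau\ge m\ge1$. A monotone Boolean problem has $a=1$.

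### 2.2 Types of Algorithms

We count tests only and place no bound on running time.

1. $D$ is the least worst-case number of tests of a *deterministic* algorithm for $f$.
2. $L$ is the least worst-case expected number of tests of a *Las Vegas* algorithm, which is always correct.
3. $R_\delta$ is the least worst-case number of tests of a *Monte Carlo* algorithm that fails with probability at most $\delta$ on each input.

Put $R=R_{1/3}\ge1$. Then $R_0=D$, and majority voting gives $R_\delta=O(R\log(1/\delta))$ for $0<\delta\le1/3$.

An algorithm has $k$ *stages* if it asks its tests in $k$ parallel batches. It is *non-adaptive* if $k=1$. We may assume that the seed $r$ of a Monte Carlo algorithm takes finitely many values, each with positive probability. By adding empty tests, we may also assume that all its runs have the same length.

### 2.3 Preliminary Results

Fix an algorithm with $R$ tests and failure probability at most $1/3$. Let $s_r(I)\in\{0,1\}^R$ be its string of answers. Let $E_r(s)$ be the union of the negative tests along the string $s$, and put
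$$e_I(x)=\Pr_r[x\in E_r(s_r(I))].$$
Note that $e_I(x)=0$ for $x\in I$. Choose one item of $I$ from each positive test, and call the resulting set $W_r(I)$. It has at most $R$ items.

**Lemma 1.** *Let $I\subseteq J$ and $f(I)\ne f(J)$. Then*
$$\Pr_r[W_r(J)\not\subseteq I]\ge\frac13\qquad\text{and}\qquad\sum_{x\in J\setminus I}e_I(x)\ge\frac13 .$$

*Proof.* With probability at least $1/3$ the algorithm is correct on both sets, and then $s_r(I)\ne s_r(J)$. The two strings are equal if $W_r(J)\subseteq I$. They are also equal if $J\setminus I$ avoids $E_r(s_r(I))$. ∎

**Lemma 2.** *For a deterministic algorithm with at most $t$ tests, the pairs $(A,B)$ of subsets of $X$ can be partitioned into at most $3^t$ rectangles $\mathcal A\times\mathcal B$ such that the output on $A\cup B$ is constant on each rectangle.*

*Proof.* For each test asked on $A\cup B$, record whether it meets neither set, meets $A$, or meets only $B$. The record determines the tests and the output. The pairs with a given record form a rectangle. ∎

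The next observation is standard; see [14,11].

**Lemma 3.** *Given $U_0\supseteq\dots\supseteq U_q$ with $I\subseteq U_0$, the largest $i$ with $I\subseteq U_i$ can be found with $\lceil\log(q+1)\rceil$ tests.*

*Proof.* Use binary search with the tests $X\setminus U_i$. ∎

**Lemma 4.** *If $f$ has a $k$-stage algorithm with $T$ tests and failure probability at most $1/3$, then $a\le3((T+1)^k-1)$.*

*Proof.* Take a chain with $a$ changes of value, and fix the seed. Each first-stage test changes its answer at most once along the chain. This cuts the chain into at most $T+1$ consecutive pieces, and the second-stage tests are fixed on each piece. Continuing in this way, the answer string changes at most $(T+1)^k-1$ times. Its expected number of changes is at least $a/3$. ∎

Define a rooted tree of sets as follows. The root is $X$. The children of a node $K$ are the maximal sets $C\subset K$ with $f(C)\ne f(K)$. Say that $K$ *certifies* $I$ if $I\subseteq K$ and $f$ is constant on $[I,K]$.

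**Lemma 5.** *The tree has at most $(m+1)^a$ nodes. If a node contains $I$ and none of its children does, then it certifies $I$. In particular, every $I$ is certified by a node.*

*Proof.* By maximality, the union of two distinct children of $K$ has value $f(K)$. The children therefore form a counting system, so there are at most $m$ of them. The depth is at most $a$, and $\sum_{j=0}^am^j\le(m+1)^a$.

Any $J\in[I,K]$ with $f(J)\ne f(K)$ lies in a child of $K$, which proves the second statement. For the third, descend from the root through nodes containing $I$ for as long as possible. ∎

## 3 Lower Bounds

The first bound is a fooling-set argument, in the spirit of [1, Theorem 1]. For $\delta=0$, the second term of the minimum is infinite.

**Theorem 1.** *For $0\le\delta\le1/3$,*
$$R_\delta\ge\log_3\min\{\tau,\lfloor\delta^{-1/2}\rfloor\}.$$

*Proof.* Let $s$ be the minimum, and assume $s\ge2$. Take a paired system of length $s$. Since $\delta s(s+1)/2<1$, some seed is correct on all the inputs $A_i\cup B_j$ with $i\le j$. Apply Lemma 2 to this seed.

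If $(A_i,B_i)$ and $(A_j,B_j)$ with $i<j$ shared a rectangle, that rectangle would also contain $(A_i,B_j)$, which has a different value. Hence $3^{R_\delta}\ge s$. ∎

We now show that a problem with a cheap Monte Carlo algorithm must contain counting on many items.

**Theorem 2.** *If $f$ has a non-adaptive algorithm with $T$ tests and failure probability at most $1/3$, then*
$$n^*\le(m+1)^{39T^2}.$$
*Consequently, every problem satisfies $n^*\le(m+1)^{39\cdot4^R}$.*

*Proof.* For each seed, an adaptive algorithm with $R$ tests has fewer than $2^R$ tests in its decision tree. Asking all of them at once reduces the second statement to the first.

Let $\mathcal C$ be the family of non-root nodes of the tree of Lemma 5. Lemmas 4 and 5 give $|\mathcal C|+1\le(m+1)^{3T}$. Define the *pattern* of an item by
$$\pi(x)=\{C\in\mathcal C:f(C+x)=f(C)\}.$$

*Claim 1. Items with the same pattern are twins.*

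*Claim 2. The family of patterns has VC dimension at most $13T$.*

By the Sauer–Shelah lemma [18], a family of VC dimension at most $v$ on $u$ points has at most $\sum_{i\le v}\binom ui\le(u+1)^v$ members. The claims therefore give $n^*\le(|\mathcal C|+1)^{13T}\le(m+1)^{39T^2}$.

To prove Claim 1, suppose $\pi(x)=\pi(y)$. If $C$ is a child of $K$ and $z\in K$, the maximality of $C$ shows that $z\in C$ if and only if $C\in\pi(z)$. By induction from the root, $x$ and $y$ lie in the same nodes.

Given $I$, choose a node $K$ that contains $I+x$ and has no child containing it. The same then holds for $I+y$. Lemma 5 gives $f(I+x)=f(K)=f(I+y)$.

For Claim 2 we use the one-way communication argument of Kremer, Nisan and Ron [13]. Suppose $C_1,\dots,C_v$ are shattered. For each $z\in\{0,1\}^v$, choose an item $x_z$ such that $C_i\in\pi(x_z)$ exactly when $z_i=1$. Take $z$ uniformly at random. Let $\sigma\in\{0,1\}^T$ be the answers of the non-adaptive algorithm on $\{x_z\}$, with an independent seed $r$.

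The answers on $C_i+x_z$ are the coordinatewise OR of $\sigma$ and the answers on $C_i$. From $(r,\sigma)$ we can therefore compute the algorithm's output on $C_i+x_z$. Comparing it with $f(C_i)$ gives $z_i$ with probability at least $2/3$. By subadditivity of entropy and Fano's inequality,
$$v\le T+v\,h(1/3),$$
where $h$ is the binary entropy function. Since $1-h(1/3)>1/13$, we get $v\le13T$. ∎

## 4 Upper Bounds

### 4.1 One Factor of $\log n$ Suffices

**Theorem 3.** *Every problem satisfies $D\le38R^3\lceil\log(n^*+1)\rceil$.*

The algorithm finds at most $38R^3$ defective items, each by binary search. We measure progress by the largest entropy that the answers of the Monte Carlo algorithm can still have, and show that each defective found lowers it by $\Omega(1/R^2)$. The idea is related to the connection between one-way communication and mistake bounds in [7]. The first lemma adapts Nisan's argument on minimal sensitive blocks [16].

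**Lemma 6.** *If $I\subseteq U$ and $f(I)\ne f(U)$, then*
$$\mathbf E_r\sum_{x\in W_r(U)}e_I(x)\ge\frac1{27R}.$$

*Proof.* Let $K=\{x\in U:e_I(x)<1/(9R)\}$. This set contains $I$, and we claim that $f(K)=f(I)$.

Otherwise, take a minimal $J\in[I,K]$ with $f(J)\ne f(I)$. Every $x\in J\setminus I$ satisfies $f(J-x)\ne f(J)$, so Lemma 1 gives $\Pr_r[x\in W_r(J)]\ge1/3$. Since $|W_r(J)|\le R$, we have $|J\setminus I|\le3R$. Then $\sum_{x\in J\setminus I}e_I(x)<1/3$, contrary to Lemma 1.

Thus $f(K)\ne f(U)$. With probability at least $1/3$, the set $W_r(U)$ contains an item outside $K$, and such an item has $e_I(x)\ge1/(9R)$. ∎

Let $V(H,U)$ be the set of pairs $v=(I,J)$ with $I,J\in[H,U]$ and $f(I)\ne f(J)$. Put $s_r(v)=(s_r(I),s_r(J))$. When $V(H,U)$ is nonempty, define
$$\Phi(H,U)=\max_\mu\ \mathbf E_r\,\mathrm{Ent}_{v\sim\mu}\bigl(s_r(v)\bigr).$$
Here $\mu$ ranges over the distributions on $V(H,U)$, and $\mathrm{Ent}$ is entropy in nats. We have $0\le\Phi\le2R\ln2$, and shrinking $U$ cannot increase $\Phi$.

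**Lemma 7.** *If $V(H,U)$ is nonempty, then there is $x\in U\setminus H$ such that either $V(H+x,U)$ is empty or*
$$\Phi(H+x,U)\le\Phi(H,U)-\frac1{27R^2}.$$

*Proof.* Write $\Phi=\Phi(H,U)$. Let $\mu$ attain the maximum, and let $p_r$ be the distribution of $s_r(v)$ under $\mu$. We use Gibbs' inequality, $\mathrm{Ent}(p)\le\sum_sp(s)\ln(1/p'(s))$ for distributions $p,p'$. We first show that
$$\mathbf E_r\ln\frac1{p_r(s_r(v))}\le\Phi\qquad\text{for every }v\in V(H,U).\tag{1}$$
This is the usual optimality condition for channel capacity [8].

Replace $\mu$ by its mixture with the point mass at $v$, giving the latter weight $\theta\in(0,1)$. Let $p_r^\theta$ be the resulting distributions. By the maximality of $\Phi$ and Gibbs' inequality,
$$\Phi\ge\mathbf E_r\mathrm{Ent}(p_r^\theta)\ge(1-\theta)\Phi+\theta\,\mathbf E_r\ln\frac1{p_r^\theta(s_r(v))}.$$
Rearranging and letting $\theta\to0$ proves (1). In particular, all the probabilities in (1) are positive.

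Each pair $v$ has a member $I_v$ with $f(I_v)\ne f(U)$. Average Lemma 6 over $v\sim\mu$ and use $|W_r(U)|\le R$. This gives an item $x\in U$ with
$$\mathbf E_{v\sim\mu}\,e_{I_v}(x)\ge\frac1{27R^2}.$$
This item is not in $H$, because $H\subseteq I_v$.

Let $G_r$ be the set of pairs of strings $(s,s')$ with $x\notin E_r(s)\cup E_r(s')$, and let $g_r=p_r(G_r)$. Then $\mathbf E_r(1-g_r)\ge1/(27R^2)$.

Suppose $V(H+x,U)$ is nonempty. Each of its pairs satisfies $s_r(v)\in G_r$, so $g_r>0$. Let $\mu'$ be any distribution on these pairs. Apply Gibbs' inequality with the distribution $p_r/g_r$ on $G_r$, and then (1):
$$\mathbf E_r\mathrm{Ent}_{v\sim\mu'}(s_r(v))\le\mathbf E_{v\sim\mu'}\mathbf E_r\ln\frac{g_r}{p_r(s_r(v))}\le\Phi+\mathbf E_r\ln g_r\le\Phi-\frac1{27R^2}.\qquad∎$$

> **Find-Few**
> 1. $H\gets\emptyset$ and $U\gets X$.
> 2. $U_0\gets U$ and $q\gets0$.
> 3. While $V(H,U_q)\ne\emptyset$: take the item $x_q$ of Lemma 7 for $(H,U_q)$, put $U_{q+1}\gets U_q-x_q$, and increase $q$.
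> 4. Find the largest $i\le q$ with $I\subseteq U_i$.
> 5. If $i=q$, output $f(H)$ and halt.
> 6. $H\gets H+x_i$ and $U\gets U_i$. Go to 2.

*Figure 1. An algorithm that computes $f$ by finding few defectives.*

*Proof of Theorem 3.* Pass to representatives of the twin classes, so that $n=n^*$, and run the algorithm in Figure 1. If $i<q$, then $x_i\in I$. Hence $I\in[H,U]$ throughout, and the output is correct.

Only step 4 asks tests. It asks at most $\lceil\log(n+1)\rceil$ of them, and none if $V(H,U)$ is empty. Between two consecutive iterations that ask tests, $\Phi$ drops by at least $1/(27R^2)$. The number of such iterations is therefore at most $\lfloor54R^3\ln2\rfloor+1\le38R^3$. ∎

**Corollary 1.** *For every problem and every $0\le\delta\le1/3$,*
$$R_\delta=\Theta\bigl(\min\{\log(m+1),\log(1/\delta)\}\bigr)=\Theta\bigl(\min\{\log(n^*+1),\log(1/\delta)\}\bigr),$$
*with constants that depend only on $R$. Moreover, $D=O(R^34^R\log(m+1))$.*

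*Proof.* Theorem 1 and $R_\delta\ge1$ give the lower bound in terms of $m$. Theorem 3 and majority voting give the upper bound in terms of $n^*$. Theorem 2 gives $\log(n^*+1)=O(4^R\log(m+1))$, which completes both statements. ∎

### 4.2 Polynomial Bounds That Do Not Depend on $n$

**Theorem 4.** *Every problem satisfies*

*(a) $D=O(R^2a^3\log^3(m+1))$, and*

*(b) $D=O(R^5\log^6(\tau+1))$.*

For monotone Boolean problems, (a) gives $D=O(R^2\log^3(m+1))$. By Lemma 4, it gives $D\le\mathrm{poly}(T,\log(m+1))$ whenever there is a Monte Carlo algorithm with $T$ tests and a constant number of stages.

We can no longer afford to identify even one defective item. Instead, we locate a defective in a *cell*, a set described by a few members of a small family. The plan of eliminating a fraction of a family with each positive answer is due to Knop, Lovett, McGuire and Yuan [11], who use single items and pay $\log n$.

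Let $\mathcal K$ be a family of at most $N$ subsets of $X$, where $N\ge2$ and $X\in\mathcal K$. Put $\ell=\lfloor36R\ln N\rfloor+1$. A *cell* is a set
$$(K_0\cap\dots\cap K_\ell)\setminus K',\qquad K_0,\dots,K_\ell,K'\in\mathcal K,$$
with repetitions allowed. There are at most $N^{\ell+2}$ cells.

A set $Y\subseteq U$ is *separating for $U$* if, for all $K,K'\in\mathcal K$,
$$K\cap Y\subseteq K'\quad\Longrightarrow\quad K\cap U\subseteq K'.$$
A member $K\in\mathcal K$ is *exposed at $U$* if, for every such $Y$, some $C\in[K\cap Y,Y]$ has $f(C)\ne f(Y)$.

**Lemma 8.** *Let $\mu$ be a distribution on members of $\mathcal K$ that are exposed at $U$. Then there is a cell $Z$ with $Z\cap U\ne\emptyset$ and*
$$\Pr_{K\sim\mu}[Z\cap U\cap K=\emptyset]\ge\frac1{6R}.$$

*Proof.* Suppose there is none. Draw $K_1,\dots,K_\ell$ independently from $\mu$. For every pair $K,K'\in\mathcal K$ with $(K\setminus K')\cap U\ne\emptyset$, run the following process. Start with $(K\setminus K')\cap U$. At step $j$, intersect the current set with $K_j$ if the result is nonempty. Otherwise, leave the set unchanged and record a *miss*.

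The current set is always a nonempty intersection of a cell with $U$. Given the past, each step is therefore a miss with probability less than $1/(6R)$. By Chernoff's bound, the probability of at least $\ell/(3R)$ misses is at most $e^{-\ell/(18R)}<N^{-2}$.

Fix $K_1,\dots,K_\ell$ so that every process has fewer than $\ell/(3R)$ misses. Form $Y$ by choosing one item from each final set. Then $Y$ is separating for $U$, and each of its items lies outside fewer than $\ell/(3R)$ of the sets $K_j$.

Since $K_j$ is exposed, Lemma 1 gives $\Pr_r[W_r(Y)\not\subseteq K_j]\ge1/3$. For some seed, this event holds for at least $\ell/3$ indices $j$. One of the at most $R$ items of $W_r(Y)$ then lies outside at least $\ell/(3R)$ of the sets $K_j$, a contradiction. ∎

A *state* $(U,\mathcal P)$ records that $I\subseteq U$ and that $I$ meets every set in $\mathcal P$.

**Lemma 9.** *Suppose that each state has a list $\mathcal L(U,\mathcal P)$ of at most $N^2$ members of $\mathcal K$, with repetitions allowed, such that:*

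1. *every entry is exposed at $U$;*
2. *if the list is empty, then the state determines $f(I)$;*
3. *shrinking $U$ does not lengthen the list;*
4. *adding a set $P\subseteq U$ to $\mathcal P$ shortens the list by at least the number of entries disjoint from $P$.*

*Then $D=O(R^2\log^3N)$.*

> **Find-Cells**
> 1. $U\gets X$ and $\mathcal P\gets\emptyset$.
> 2. $U_0\gets U$ and $q\gets0$.
> 3. While $\mathcal L(U_q,\mathcal P)$ is nonempty: take the cell $Z$ of Lemma 8 for the uniform distribution on its entries, put $U_{q+1}\gets U_q\setminus Z$, and increase $q$.
> 4. Find the largest $i\le q$ with $I\subseteq U_i$.
> 5. If $i=q$, output the value determined by $(U_q,\mathcal P)$ and halt.
> 6. Add $U_i\setminus U_{i+1}$ to $\mathcal P$ and put $U\gets U_i$. Go to 2.

*Figure 2. An algorithm that computes $f$ by finding defective cells.*

*Proof.* Run the algorithm in Figure 2. The state always describes $I$ correctly, so property 2 gives correctness.

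No cell is used twice in one execution of step 3. Thus $q\le N^{\ell+2}$, and step 4 asks $O(R\log^2N)$ tests. By properties 3 and 4, each iteration that does not halt multiplies the length of the list by at most $1-1/(6R)$. Hence there are $O(R\log N)$ iterations. ∎

*Proof of Theorem 4(a).* Let $\mathcal K$ be the family of nodes in Lemma 5, and let $N=(m+1)^a$. Call a node $K$ *live* if it certifies $K\cap U$ and meets every set in $\mathcal P$. For each unordered pair of live nodes with different values, put in the list one member whose value is not $f(U)$.

A node that certifies the actual input is live, which gives property 2. Shrinking $U$ creates no new live nodes, and a node disjoint from $P$ ceases to be live when $P$ is added. This gives properties 3 and 4.

For property 1, let $Y$ be separating and let $K$ be any node. Some node $K'$ certifies $K\cap Y$. By separation, $K\cap U\in[K\cap Y,K']$, so $f(K\cap Y)=f(K\cap U)$. For the root this says $f(Y)=f(U)$. For an entry $K$ it gives $f(K\cap Y)=f(K)\ne f(Y)$, so $K$ is exposed. Now apply Lemma 9. ∎

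For part (b) we use another family. Let $F(I)$ be the unit vector, indexed by the values of $f$, whose nonzero coordinate is $f(I)$. The inclusion matrix $\Lambda_{I,G}=\mathbf 1[I\subseteq G]$ is triangular with unit diagonal. So for every $U$ there is a unique expansion
$$F(I)=\sum_{G\subseteq U}c^U_G\,\mathbf 1[I\subseteq G]\qquad(I\subseteq U).$$
Call $G$ a *term of $U$* if $c_G^U\ne0$. The terms correspond to the monomials studied in [11]. We have $c^U_U=F(U)\ne0$. By uniqueness, for $Y\subseteq U$,
$$c^Y_C=\sum_{G:\,G\cap Y=C}c_G^U.\tag{2}$$

**Lemma 10.** *The number of terms of $X$ is at most $2^{O(R\log^2(\tau+1))}$.*

The proof follows the route of Gavinsky and Lovett [9] and Nisan and Wigderson [17]. In place of rank, it uses the triangular submatrices of Lovász and Saks [15].

*Proof.* Each value of $f$ is a possible output with probability at least $2/3$ over the seed, and each seed has at most $2^R$ possible outputs. Hence $f$ has at most $2^{R+1}$ values.

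Fix a value $b$, and let $M(A,B)=\mathbf 1[f(A\cup B)=b]$. Then
$$M=\Lambda\,\mathrm{diag}\bigl(c^X_G(b)\bigr)\,\Lambda^{\mathsf T}.$$
The rank of $M$ is therefore the number of $G$ with $c_G^X(b)\ne0$, and it suffices to bound this rank.

A *$\beta$-triangle* is a sequence of positions $(A_i,B_i)$ with $M(A_i,B_i)=\beta$ and $M(A_i,B_j)=1-\beta$ for $i<j$. For a submatrix $S$, let $\tau_\beta(S)$ be the largest length of a $\beta$-triangle in $S$. Every triangle is a paired system, so $\tau_\beta(S)\le\tau$.

*Step 1: there are few distinct rows.* We show by induction that $S$ has at most $2^{\tau_0(S)+\tau_1(S)}$ distinct rows. If its rows are not all equal, take a non-constant column $B$. Split the rows into $S_0$ and $S_1$ according to their entry in $B$. Any 1-triangle of $S_0$ can be extended by appending a row of $S_1$ and the column $B$. Thus $\tau_1(S_0)<\tau_1(S)$, and likewise $\tau_0(S_1)<\tau_0(S)$. The bound follows.

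The same bound holds for columns, since transposing a triangle and reversing its order gives a triangle. After deleting repeated rows and columns, $M$ has at most $16^\tau$ entries and the same rank.

*Step 2: every submatrix has a large constant rectangle.* Put $t=R_{1/(8\tau)}=O(R\log(\tau+1))$ and $\rho=3^{-t}/8$. Given $S$, fix a seed of the $t$-test algorithm that errs on at most a $1/(8\tau)$ fraction of its entries.

The rectangles of Lemma 2 whose error fraction in $S$ exceeds $1/(4\tau)$ cover at most half of $S$. Hence some rectangle covers at least a $3^{-t}/2$ fraction of $S$, and at most a $1/(4\tau)$ fraction of its entries differ from one bit $\beta$. Call those entries *exceptional*.

Keep the rows of this rectangle in which at most a $1/(2\tau)$ fraction of the entries are exceptional. These are at least half of its rows. While an exceptional entry remains, select one and delete all columns in which its row is exceptional. The selected entries form a $(1-\beta)$-triangle. There are therefore at most $\tau$ selections, and at least half of the columns survive. The result is a constant rectangle covering at least a $\rho$ fraction of $S$.

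*Step 3: the rank.* Put $\lambda=3\tau/\rho+2$ and
$$\phi(S)=\lceil\log(\tau_0(S)+1)\rceil+\lceil\log(\tau_1(S)+1)\rceil .$$
We prove $\operatorname{rank}S\le\lambda^{\phi(S)}$ by induction on $\phi(S)$. This is clear if $S$ is constant.

Otherwise, take the rectangle of Step 2, with value $\beta$. Let $S'$ consist of its rows and all the columns of $S$. Let $S''$ consist of its columns and all the rows of $S$. A $(1-\beta)$-triangle of $S'$ followed by one of $S''$ is a triangle of $S$. Therefore
$$\tau_{1-\beta}(S')+\tau_{1-\beta}(S'')\le\tau_{1-\beta}(S).$$
The right side is positive, so one of $S',S''$ has a smaller value of $\phi$ than $S$.

Remove that piece. What remains is a submatrix with at most a $1-\rho$ fraction of the entries and no larger $\phi$. Repeat until the remainder is constant or empty. By Step 1, this takes at most $\tau\ln16/\rho+1\le\lambda-1$ removals. Subadditivity of rank gives
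$$\operatorname{rank}S\le(\lambda-1)\lambda^{\phi(S)-1}+1\le\lambda^{\phi(S)}.$$
Finally, $\phi(M)=O(\log(\tau+1))$ and $\log\lambda=O(R\log(\tau+1))$. ∎

*Proof of Theorem 4(b).* Let $\mathcal K$ be the family of terms of $X$. For each term $G\ne U$ of $U$ that meets every set in $\mathcal P$, put in the list one $K\in\mathcal K$ with $K\cap U=G$. Such a $K$ exists by (2).

If the list is empty, then $I$ lies in no term of $U$ other than $U$, so $F(I)=F(U)$. This is property 2. For $U'\subseteq U$, equation (2) shows that every term counted for $U'$ is the intersection with $U'$ of a term counted for $U$. This is property 3. Property 4 is immediate.

For property 1, let $Y$ be separating for $U$. Distinct sets of the form $K\cap U$ with $K\in\mathcal K$ then have distinct intersections with $Y$. By (2), every entry $K$ gives a term $K\cap Y\ne Y$ of $Y$. Let $C$ be maximal among the terms of $Y$, other than $Y$, that contain it. Then
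$$F(C)=c_C^Y+F(Y)\ne F(Y),$$
so $K$ is exposed. Lemmas 9 and 10 complete the proof. ∎

The next corollary shows that the price $\log(1/\delta)$ found in [1] is paid by every problem that is not already easy deterministically.

**Corollary 2.** *Let $0<\delta\le1/3$. If $R_\delta<\log_3\lfloor\delta^{-1/2}\rfloor$, then $D=O(R_\delta^{11})$.*

*Proof.* Theorem 1 forces $\log_3\tau\le R_\delta$. Since also $R\le R_\delta$, Theorem 4(b) gives the bound. ∎

## Appendix

Las Vegas algorithms do not help with counting [2]. Up to a polynomial, the same is true of every problem.

**Theorem 5.** *Every problem satisfies $D=O(L^{11})$.*

*Proof.* Since $f$ is not constant, $L\ge1$. Stopping the Las Vegas algorithm after $\lfloor3L\rfloor$ tests shows that $R\le3L$.

Take a paired system of length $\tau$. For some seed, the average cost on the inputs $A_i\cup B_i$ is at most $L$, so at least half of them finish within $\lfloor2L\rfloor$ tests. Stop this deterministic algorithm at that point, and let it output a new symbol if it has not finished. Every other output is correct.

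As in Theorem 1, the pairs $(A_i,B_i)$ that finish lie in distinct rectangles of Lemma 2. Hence $\tau\le2\cdot3^{2L}$, and Theorem 4(b) gives the result. ∎

We end with three examples that show the limits of the theorems.

*The factor $\log n$ in Theorem 3 is necessary.* Let $f(I)=\min\{|I|,2\}$. Split the items at random into two parts and test both. Doing this twice gives $R\le4$. The singletons form a counting system, so $D\ge\log_3n$.

*The exponent in Theorem 2 must be exponential in $R$.* We use a variant of the redundant indexing function of [11]. The items are $y_1,\dots,y_k$ and $x_S$ for $S\subseteq[k]$. Put $f(I)=0$ if no $y_i$ is defective. Otherwise, take the least $i$ with $y_i\in I$, and let $f(I)$ say whether $I$ contains some $x_S$ with $i\in S$.

Here $R\le D\le\lceil\log(k+1)\rceil+1$, so $m\le3^D=k^{O(1)}$. No two of the items $x_S$ are twins, so $n^*\ge2^k$. Hence $\log n^*/\log(m+1)=\Omega(k/\log k)$.

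*The problem must be defined on all sets.* Under the promise that $|I|\le n/3$ or $|I|\ge2n/3$, testing one random item decides which case holds with probability at least $2/3$. A deterministic algorithm with $t$ tests receives the same answers on $X$ and on some set of at most $t$ items, so it needs $t>n/3$.
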